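# Reaching a Local Optimum of Joint Power Control and Caching in Wireless Networks Is PLS-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**—Minimizing transmission delay jointly over cache contents and transmit powers is NP-hard, so existing algorithms aim for a local optimum. We show that this goal is also hard in the worst case. Our lower bounds hold in the model of Malak, Mutlu, Zhang and Yeh, on planar two-hop networks in which only the requesting users cache and the rates and positions are given in binary. In these networks the caching subproblem is solved by sorting and the power subproblem is convex. Nevertheless, it is PLS-hard to approximate the placement of any local minimum, or of any KKT point that is no worse than a given starting point.

Two further bounds need no complexity assumption. First, from some starting points, every polygonal path to a local minimum has exponentially many segments, even if the delay may rise by an exponential factor on the way. Second, alternating optimization with relative tolerance $\epsilon$ stops within $\mathrm{poly}(I)/\epsilon$ iterations on such networks of input length $I$, and the exponent of $1/\epsilon$ cannot be lowered. Predicting its output is PSPACE-hard.

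**Index Terms**—Wireless caching, power control, alternating optimization, local search, PLS, convergence rate.

## I. Introduction

Caching and power control are coupled in a wireless network. The cache contents determine which links carry traffic, and hence how power should be divided. The powers determine the link delays, and hence which items are worth caching. The usual response is to improve both decisions iteratively until neither can be improved. This paper asks how long that takes, and whether another algorithm could reach such a point faster.

### A. State of the Art and Motivation

With fixed link costs, optimal placement is NP-hard, and the caching gain can be approximated within $1-1/e$ [3], [4]. Malak, Mutlu, Zhang and Yeh [1], [2] let the link costs depend on the signal-to-interference-plus-noise ratio (SINR). They relax the caching variables to obtain a reduced-complexity formulation (RCF), to which they apply alternating optimization (ALT) and a projected subgradient method. For the latter they state linear convergence to a local minimum at general SINR, with an instance-dependent contraction factor [1, Lemma 2]. Later work gives a $1-1/e$ guarantee for a related energy objective [5], and alternation remains in use for delay minimization [6]. The NP-hardness results in this literature concern global optima. We know of no lower bound for the local problem.

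The relevant complexity class is PLS [7]. Among alternating methods, Lloyd's $k$-means method can take exponential time [11] and is PSPACE-hard to predict [12]. Single-point local search for $k$-means is PLS-complete [13]. For general smooth objectives, finding approximate KKT points is complete for $\mathrm{PPAD}\cap\mathrm{PLS}$ [14]. Finding unconstrained stationary points [15] or constrained second-order stationary points [16] is PLS-complete. These results do not transfer to RCF, whose objective is fixed by the Shannon formula and planar path loss.

### B. Methodology and Contributions

We make a network run an arbitrary local search. The obstacle is that a cache sees only the current link delays. Power control starves a lightly loaded link, so that link looks far more expensive than it would be after the powers were readjusted. A direct encoding of a discrete problem therefore has many spurious local minima. We remove them with one cache that acts as a clock and shifts power gradually.

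Our contributions are the following.

- **Hardness of local optimization.** Approximating the placement of a local minimum, or of a KKT point no worse than the start, is PLS-hard. Finding an approximate fixed point of ALT is PLS-complete.
- **Long descent paths.** From a suitable start, every method that moves along segments of moderately bounded delay needs exponentially many steps.
- **The worst-case rate of ALT.** When only users cache, the optimal exponent of $1/\epsilon$ in the iteration count is exactly one.

We borrow three ideas from discrete local search. Two circuit copies that take turns are used by Krentel [8] and by Schäffer and Yannakakis [9]. Long paths and PSPACE-hardness are derived from path-preserving reductions in [9]. A controlling player that locks gates, in a reduction that tolerates multiplicative errors, appears in Skopalik and Vöcking [10].

Sect. II gives the model. Sect. III states the results and the construction, and Sect. IV concludes. The longer proofs are in the appendices.

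## II. Wireless Caching Model

We use the model of [1] with all links wireless. Nodes are distinct points in the plane. The gain at distance $r_{vu}$ is $G_{vu}=r_{vu}^{-n}$, for a fixed rational $n>2$. The self-gain of a relay is left undefined in [1], and we take $G_{uu}=0$.

Let $E$ be the set of links that carry responses. The set $\mathcal D_S$ consists of the powers $S=(s_{vu})_{(v,u)\in E}\ge0$ with $\sum_u s_{vu}\le\hat s_v$. With noise powers $N_u>0$, the delay of link $(v,u)$ is

$$
f_{vu}(S)=\frac1{\log_2(1+\mathrm{SINR}_{vu})},\qquad
\mathrm{SINR}_{vu}=\frac{G_{vu}s_{vu}}{N_u+\sum_{(j,w)\in E\setminus\{(v,u)\}}G_{ju}s_{jw}} .
$$

A *placement* $Y\in\mathcal D_Y$ has entries $y_{vi}\in[0,1]$. Row $v$ sums to the integer capacity of node $v$, and $y_{vi}=1$ if $v$ is a designated source of item $i$. A request $(i,p)$ has rate $\lambda_{(i,p)}$ and a simple path $p$ from a user $p_1$ to a source of $i$. RCF minimizes

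$$
D(Y,S)=\sum_{(i,p)}\lambda_{(i,p)}\sum_{j=1}^{|p|-1}f_{p_{j+1}p_j}(S)\Big(1-\min\Big\{1,\sum_{l\le j}y_{p_li}\Big\}\Big) \tag{1}
$$

over $\mathcal D_Y\times\mathcal D_S$. An unloaded link contributes zero. We write $\Phi(Y)=\min_S D(Y,S)$. All input data are rational and written in binary, and $I$ denotes the input length.

In a *user-caching network*, the intermediate nodes of all paths have capacity zero. The last factor of (1) is then $1-y_{p_1i}$. Thus $D$ is affine in $Y$, and an integral optimal placement for given $S$ is found by sorting. The network is *two-hop* if every path has two links.

The power subproblem is also easy. This rests on the known log-concavity of the Shannon rate in the log powers (see, e.g., [17]), and needs no high-SINR assumption.

**Proposition 1. Convexity in log powers.** *Each $f_{vu}$ is convex in the logarithms of the powers.*

*Proof.* The quantity $t=-\ln\mathrm{SINR}_{vu}$ is a log-sum-exp of affine functions of the log powers, so it is convex. The function $h(t)=\ln(1+e^{-t})$ satisfies $hh''\le(h')^2$, because $h(t)\le e^{-t}$. Hence $1/h$ is increasing and log-convex, and $f_{vu}=(\ln2)/h(t)$ is convex. ∎

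Local minima and KKT points are understood to have finite delay. In the networks we construct, every link is loaded under every placement. At finite delay all powers are therefore positive and $D$ is smooth. By Prop. 1, $(Y,S)$ is then a KKT point exactly when each of $Y$ and $S$ is optimal given the other. Every local minimum is a KKT point.

**Algorithm ALT** [1]. Let $S^0$ split each budget equally among the node's links, as in the experiments of [1]. For $t\ge0$:

1. Let $Y^{t+1}$ be an integral minimizer of $D(\cdot,S^t)$.
2. Let $S^{t+1}$ be a minimizer of $D(Y^{t+1},\cdot)$.

Ties are broken arbitrarily. Put $D^t=D(Y^t,S^t)$. We use a scale-free stopping rule: ALT returns $(Y^t,S^t)$ for the first $t\ge1$ with $D^t-D^{t+1}\le\epsilon D^t$.

A feasible pair with $Y$ integral and $S$ rational is *$\eta$-stable* if changing only $Y$, or only $S$, cannot lower $D$ by more than $\eta$. Here $\eta>0$ is part of the input. Two matrices are *near* each other if all corresponding entries differ by less than $1/2$.

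PLS consists of the search problems that reduce in polynomial time to LocalOpt [7], [15]: given circuits $N:\{0,1\}^d\to\{0,1\}^d$ and $P:\{0,1\}^d\to\mathbb Z_{\ge0}$, find $x$ with $P(N(x))\ge P(x)$.

## III. Lower Bounds for Local Optimization of RCF

### A. Hardness and Convergence Rates

**Theorem 1. Hardness of local optimization.** *The following hold for two-hop user-caching networks.*

*(a) Finding an $\eta$-stable pair is PLS-complete, even for $\eta=1$.*

*(b) It is PLS-hard to find a matrix near the placement of some local minimum of RCF.*

*(c) Given a feasible pair, it is PLS-hard to find a matrix near the placement of some KKT point whose delay is at most that of the given pair.*

Part (b) limits every convergence guarantee, since either bound below falls under $1/2$ after polynomially many iterations.

**Corollary 1. No uniform convergence rate.** *Suppose that some PLS problem has no polynomial-time algorithm. Consider a method whose $t$-th placement is computable in time $\mathrm{poly}(I,t)$. On two-hop user-caching networks, its distance to the placements of local minima cannot be bounded by $2^{\mathrm{poly}(I)}(1-1/\mathrm{poly}(I))^t$, or by $\mathrm{poly}(I)\,t^{-\alpha}$ for a fixed $\alpha>0$.*

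The next two theorems assume nothing about complexity classes.

**Theorem 2. Long descent paths.** *For every $d\ge1$ there is a two-hop user-caching network with $I=\mathrm{poly}(d)$ and a placement $Y^0$ with the following property. Let $Y^0,\dots,Y^t$ be placements such that $\Phi\le2^d\Phi(Y^0)$ on every segment $[Y^j,Y^{j+1}]$. Suppose that $Y^t$ is near the placement of a local minimum, or of a KKT point of delay at most $2^d\Phi(Y^0)$. Then $t\ge2^d-1$.*

**Theorem 3. Worst-case rate of ALT.**

*(a) On user-caching networks, ALT with $\epsilon\in(0,1]$ stops within $\mathrm{poly}(I)/\epsilon$ iterations.*

*(b) For all $c>0$ and $\gamma\in(0,1)$, there are two-hop user-caching networks and tolerances $\epsilon\to0$ for which ALT takes more than $I^c\epsilon^{-(1-\gamma)}$ iterations.*

*(c) With $\epsilon=0$, ALT takes more than $2^d$ iterations on some two-hop user-caching network with $I=\mathrm{poly}(d)$. Computing the placement it returns on such networks is PSPACE-hard.*

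*All parts hold for every way of breaking ties.*

*Proof of Theorems 1–3.* See Appendix E, which uses the construction below. ∎

### B. Interference Rings

A *ring system* has finitely many *players*, each with a finite set of values numbered $1,2,\dots$. It also has *rings*, each consisting of $k$ *slots*, where $k\ge4$ is even. Each slot $e$ has an owner $v$ and a positive rational rate $\lambda_e(a)$ for every value $a$ of $v$.

A *profile* $z$ gives each player a probability distribution $z_v$ on its values. A value is *supported* if it has positive probability. A player is *pure* if it has one supported value, and a profile is pure if all players are. Define the load of a slot, the energy of a ring $R$, and the total energy by

$$
w_e(z)=\sum_a z_v(a)\lambda_e(a),\qquad T_R(z)=\prod_{e\in R}w_e(z)^{1/k},\qquad \Psi(z)=\sum_R T_R(z).
$$

Slot prices $\varphi_e$ are *accurate* for $z$ if

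$$
\frac{T_R}{2kw_e}\le\varphi_e\le\frac{2T_R}{kw_e}\qquad\text{for all }R\text{ and all }e\in R. \tag{2}
$$

A *tie-breaking ring* of scale $\theta$ for player $v$ has all its slots owned by $v$. Slot 1 has rate $\theta\,32^{-a}$ at value $a$, and the other slots have constant rate $\theta$.

**Lemma 1. Realization in the plane.** *From a ring system one can construct in polynomial time a two-hop user-caching network with unit noise powers and budgets. Its placements correspond affinely to the profiles, and its integral placements to the pure profiles. Its delay has the form*

$$
D(z,S)=\Lambda\sum_e w_e(z)\varphi_e(S)
$$

*for some $\Lambda\ge10$, and the following hold.*

*(a) $\Psi(z)\le\Phi(z)/\Lambda\le\Psi(z)+1$.*

*(b) If $D(z,S)\le\Phi(z)+1$, then $\varphi(S)$ is accurate for $z$.*

*(c) $1/k\le\varphi_e(S^0)\le2/k$ for every slot $e$.*

*(d) If every player has a tie-breaking ring, then every local minimum has a pure profile.*

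*Proof.* See Appendix A. ∎

### C. Simulation of Local Search

A *descent system* consists of circuits $\mathsf N:\{0,1\}^d\to\{0,1\}^d$ and $\mathsf C:\{0,1\}^d\to\{0,1\}^m$, a start $x_0$, and positive integer weights $W_1,\dots,W_m$ with sum $W$. We view $\mathsf C(x)$ as a subset of $\{1,\dots,m\}$ and write $W(A)$ for the weight of a subset $A$. The system has *margin* $\kappa>1$ if, whenever $\mathsf N(x)\ne x$, the sets $A=\mathsf C(x)$ and $B=\mathsf C(\mathsf N(x))$ satisfy

$$
W(A\setminus B)\ge\kappa\,\big(1+W(B\setminus A)\big). \tag{3}
$$

Iterating $\mathsf N$ from $x$ then reaches a fixed point, after a number of steps that we call $\mathrm{dep}(x)$. We turn a descent system into a ring system as follows.

*a) Binary players.* There are two *blocks*, $b\in\{0,1\}$, and we write $\bar b=1-b$. Block $b$ has a *register* of $d$ binary players and a topologically ordered list of *internal gates*. Each internal gate has at most two distinct inputs and its own binary output player. The first $d$ internal gates copy the register. The others compute $\mathsf N$ and $\mathsf C$ on the register, with a separate gate for each output. The outputs for $\mathsf C$ are called $c^b_1,\dots,c^b_m$.

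There are two further kinds of gate, whose outputs are register players. The $d$ *load gates into* $\bar b$ copy the $\mathsf N$-outputs of block $b$ to register $\bar b$. The $d$ *start gates* have no inputs and write $x_0$ to register 0.

Finally, there are $m$ binary *batteries* $h_1,\dots,h_m$. Let $Z$ be the number of players in one block, so that $d,m\le Z$.

*b) Parameters.* For an integer $\ell\ge1$, put

$$
U=2^\ell,\quad\Theta=U^2,\quad k=20\ell,\quad L=2\ell k(2k+2),\quad M=(3Z+5)L .
$$

We assume that

$$
\text{the system has margin }\kappa=256kL,\qquad\text{and}\qquad U\ge100M^2W. \tag{4}
$$

Appendix E shows how to arrange this.

*c) The clock.* One more player, the *clock*, has $M$ values called *positions*. They are grouped into *stages* of $L$ consecutive positions, indexed by $r=0,\dots,L-1$.

- *Phase* $b$ has one *write stage* for each load gate into $\bar b$, and then one for each internal gate of block $\bar b$, in order. It ends with a *keep stage* and a *transfer stage*.
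- The *tail* has one write stage for each start gate, and then one for each internal gate of block 0, in order. It ends with a *charge stage*.

Phases 0 and 1 follow each other and form the *cycle*. The tail leads into phase 0. Every position $q$ thus has a successor $q^+$. The first position of the tail is $q_0$.

*d) Terms.* A *term* has one *target* and at most two *conditions*. These are its *literals*, and each is a statement about one player. A term also has a *strength* $g(q)$, which lies between the *floor* $g_{\min}=\Theta^{-2k-1}$ and the *top* $\Theta$.

Each term is realized by one ring.

- Slot 1 belongs to the clock and has rate $g(q)^k$.
- Slots 2 and 3 belong to the players of the conditions. Their rate is 1 if the condition is true and $\Theta^{-2k}$ otherwise. For a missing condition, the slot belongs to the clock and has constant rate 1.
- Slots $4,\dots,k$ belong to the player of the target. Their rate is 1 if the target is true and $\Theta^{-3}$ otherwise.

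At a pure profile, the ring has energy $g(q)$ if all literals are true, and almost no energy otherwise.

A term is *raised* in a stage if $g^k=2^rg_{\min}^k$ at position $r$ of that stage. Note that $2^Lg_{\min}^k=\Theta^k$. Table I lists the terms. A term is at the floor wherever the table says nothing.

**TABLE I: Terms.**

| Term | Conditions | Target | Strength |
|---|---|---|---|
| One for each gate and input pattern | The inputs match the pattern | The output is wrong for the pattern | Raised in each write stage of the gate, then top for the rest of that phase or tail. Internal gates of block $b$ are also at the top throughout phase $b$. |
| Hold $H^b_j$ | $c^b_j=1$ | $h_j=0$ | Raised in each stage that directly precedes phase $b$. Top in the write and keep stages of phase $b$. Given by (5) in its transfer stage. |
| Keep $K_j$ | $c^0_j=1$ and $c^1_j=1$ | $h_j=0$ | Raised in keep stages. Top in transfer stages. |
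| Guard of each cycle stage $\sigma$ | None | The clock is in a cycle stage other than $\sigma$ and its two neighbors on the cycle | Raised in each stage that directly precedes $\sigma$. Top in $\sigma$. |

In the transfer stage of phase $b$, the strength of $H^b_j$ is given by

$$
g^k=\Big(1-\frac r{2L}\Big)\Big(\frac{MW_j}{16}\Big)^k. \tag{5}
$$

Two properties can be read off the table. First, $g(q^+)>g(q)$ only if the term is raised in the stage of $q$, and then $g(q^+)^k=2g(q)^k$. Second, a term that is raised in one stage is at the top throughout the next.

*e) Remaining rings.* In a *linear ring*, all slots have the same owner and the same rates, so the energy equals the common load.

- Battery $j$ has a linear ring with rate $1+MW_jh_j$.
- The clock has a linear ring with rate $u(q)$. In each phase, $u$ counts down in unit steps and ends at 1. On the tail, it counts down in steps of $U/M$ and ends at $U$.
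- Every player has a tie-breaking ring of scale $32^{-M}/\Theta$.

Thus $u\le M$ on the cycle and $U\le u\le2U$ on the tail. There are at most $21Z+6\le M$ rings. Lemma 1 turns them into a network of input length $\mathrm{poly}(Z,\ell)$.

The intended behavior is as follows. The falling rate $u$ pulls the clock through a phase, and each rising gate term corrects one output. To begin the next phase, the clock must pay for resetting $u$. The decay in (5) pays for this when the weight of $\mathsf C(x)$ has dropped. The next lemma shows that the network has no unintended resting places.

**Lemma 2. Stable points encode fixed points.** *Let $D(z,S)\le\Phi(z)+1$, and suppose that one of the following holds.*

*(i) The profile $z$ is pure and $D(z,S)\le\min_{z'}D(z',S)+\Lambda/10$.*

*(ii) The pair $(z,S)$ is a KKT point and $D(z,S)<\Lambda U/2$.*

*Then the clock is supported on the cycle, and both registers are pure and hold the same fixed point of $\mathsf N$.*

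*Proof.* See Appendix B. ∎

A *reading* of $z$ is a pure profile $a$ whose clock is on the cycle and which satisfies $z_v(a_v)\ge1/(2M)$ for every player $v$. If its clock is in phase $b$, its *state* $x(a)$ is the content of register $b$.

For $x\in\{0,1\}^d$, define a pure profile $z^x$ as follows. The clock is at the first position of phase 0. Block 0 holds $x$ with correct gate outputs, the batteries hold $\mathsf C(x)$, and block 1 holds zeros.

**Lemma 3. No shortcuts.**

*(a) $\Phi(z^x)\le(3MW+2)\Lambda$ for every $x$.*

*(b) If $\Psi(z)<U/2$, then $z$ has a reading in which every binary player takes a most likely value.*

*(c) Let $a,a'$ be readings of $z,z'$, and let $\Psi((z+z')/2)\le5U$. Then $x(a)$ and $x(a')$ are equal, or one is the image of the other under $\mathsf N$.*

*Proof.* See Appendix C. ∎

Take $\mathsf N$ to be the identity and $x\ne x'$. By Lemma 3, the midpoint of $z^x$ and $z^{x'}$ has $\Phi>5\Lambda U$, far above both endpoints. Hence $D$ is not jointly quasi-convex, and [1, Prop. 2], whose proof varies $Y$ and $S$ separately, does not hold as a joint statement.

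**Lemma 4. Trajectory of ALT.** *On this network, $D^t\le5\Lambda U$ for all $t\ge1$. If $D^t-D^{t+1}\le\Lambda/10$, then $t\ge\mathrm{dep}(x_0)+2$, and the registers of $Y^t$ hold the fixed point reached from $x_0$.*

*Proof.* See Appendix D. ∎

## IV. Conclusion

Local optimization of joint power control and caching is PLS-hard even when both subproblems are easy. When only users cache, the elementary $\mathrm{poly}(I)/\epsilon$ bound for ALT has the best possible exponent. A uniform linear rate therefore requires further assumptions on the network.

The results are worst-case. The hard networks have low SINR on their server links, their rates and distances span exponential ranges, and each user can store all but one of the items it requests. We do not claim hardness for KKT points of unrestricted delay. Theorem 2 covers a non-monotone subgradient method only while its segments stay below the stated delay level, whereas Corollary 1 has no such condition. It remains open whether similar bounds hold for tree-shaped networks of macro and small cells, or under a popularity law shared by all users.

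## Appendix A: Proof of Lemma 1

Let all rates lie in $[1/\omega,\omega]$ for an integer $\omega\ge2$. Then so do all loads and ring energies. Let $K$ be the number of slots.

*The network.* The catalog is $\{1,\dots,M\}$, where $M$ is the largest number of values of a player. Player $v$ becomes a user of capacity $M-1$ that is a designated source of every item that is not one of its values. Then $z_v(a)=1-y_{va}$ ranges over all distributions on its values.

Each slot $e$ gets a server that is a designated source of all items, and a relay of capacity zero. For each of its values $a$, the owner of $e$ requests item $a$ from server $e$ through relay $e$ at rate $\lambda_e(a)$. Both links of this route have load $w_e(z)>0$. Every transmitter has one link, so $S^0$ sets all powers to 1.

Let $0<\delta\le1/2$, and use the lattice $(1+\delta)\mathbb Z^2$. Place the servers of each ring in cyclic order around a separate $2\times(k/2)$ array of lattice points. Place the users at other lattice points, keeping the diameter of the network polynomially bounded.

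Place relay $e$ on the segment from server $e$ to the next server $e+1$ of its ring, at distance 1 from the former and $\delta$ from the latter. Every node is within $\delta$ of a lattice point, and only the pairs (relay $e$, server $e+1$) share one. All other distances are therefore at least $1-\delta\ge1/2$.

*The delay.* Let $s_e$ be the power of server $e$. The reciprocal SINR is $\delta^{-n}s_{e+1}/s_e+J_e$ on the server link of slot $e$, and $J'_e$ on its relay link. Here $J_e$ and $J'_e$ are nonnegative combinations of reciprocals and ratios of powers, with coefficients bounded independently of $\delta$.

Put $\Lambda=k\delta^{-n}\ln2$ and $\mu_e=s_{e+1}/(ks_e)$. Since $J\le1/\ln(1+1/J)\le J+1$ for $J>0$,

$$
D(z,S)=\Lambda\sum_e w_e\mu_e+\sum_e w_e\rho_e,\qquad J_e+J'_e\le\frac{\rho_e}{\ln2}\le J_e+J'_e+2. \tag{6}
$$

We set $\varphi_e=\mu_e+\rho_e/\Lambda$.

There is an integer $\Omega$ of polynomial bit length, independent of $\delta$ and $z$, such that $\sum_e w_e\rho_e\le\Omega-1$ whenever all powers lie in $[\omega^{-2k},1]$. Choose $\delta$ to be a power of $1/2$, of polynomial bit length, such that

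$$
\Lambda\ge100kK\omega^3\Omega. \tag{7}
$$

*(a)* The product of the $\mu_e$ around a ring is $k^{-k}$. The AM–GM inequality gives $\sum_{e\in R}w_e\mu_e\ge T_R$, with equality when $s_{e+1}/s_e=T_R/w_e$. These ratios multiply to 1 and lie in $[\omega^{-2},\omega^2]$, so they can be realized with powers in $[\omega^{-2k},1]$. Give the relays power 1. Then

$$
\Lambda\Psi\le\Phi\le\Lambda\Psi+\Omega-1,
$$

which proves (a).

*(b)* Now $D\le\Lambda\Psi+\Omega$. Hence $\sum_e w_e\rho_e\le\Omega$, and every ring satisfies $\sum_{e\in R}w_e\mu_e\le T_R+\Omega/\Lambda$. The numbers $\xi_e=kw_e\mu_e/T_R$ have product 1 over $R$, so

$$
\sum_{e\in R}(\xi_e-1-\ln\xi_e)\le k\omega\Omega/\Lambda\le1/100 .
$$

All summands are nonnegative, so $\xi_e\in[1/2,3/2]$. Also $kw_e\rho_e/(\Lambda T_R)\le1/100$. Together these give (2).

*(c)* At $S^0$ we have $\mu_e=1/k$ and $\rho_e\le\omega\Omega\le\Lambda/k$.

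*(d)* Let $(z,S)$ be a local minimum at which $v$ has two supported values. Let $F$ be the set of profiles obtained by redistributing $z_v$ within its support. The affine function $D(\cdot,S)$ has a local minimum at the relative interior point $z$ of $F$, so it is constant on $F$. Hence $(z',S)$ is a local minimum for all $z'\in F$ close to $z$.

Consider the tie-breaking ring $R$ of $v$, with server powers $s_1,\dots,s_k$. Since $S$ is optimal for $z$, the proof of (b) gives

$$
s_2/s_1=\xi_1T_R/w_1\ge32^{3/4}/2>1 .
$$

So $s_1<1$, and $\partial D/\partial s_1$ vanishes at $(z',S)$ for all $z'\in F$ close to $z$. This derivative is affine in $z'$, so it vanishes on all of $F$. By Prop. 1, for every $z'\in F$, no change of $s_1$ within $(0,\infty)$ lowers $D(z',S)$.

Doubling or halving $s_1$ replaces each $\rho_e$ by at most $2\rho_e+2$. At $z'$, the second sum in (6) therefore rises by at most $\omega^2\Omega+2K\omega\le3K\omega^2\Omega$.

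Put $X=w_1(z')\mu_1$ and $X'=\theta\mu_k$. Then $X'=\xi_kT_R(z)/k\ge1/(2k\omega)$. Doubling $s_1$ changes $\sum_e w_e(z')\mu_e$ by $X'-X/2$, and halving changes it by $X-X'/2$. If $X\notin[X'/4,4X']$, one of these moves lowers the first part of (6) by at least $\Lambda/(8k\omega)$. By (7) it then lowers $D$, which is impossible.

So $X$ varies by a factor of at most 16 over $F$. But two distinct values of $v$ give loads $w_1$ that differ by a factor of at least 32, a contradiction. ∎

## Appendix B: Proof of Lemma 2

The prices $\varphi=\varphi(S)$ are accurate by Lemma 1(b). The *bill* of player $v$ at value $a$ is $\pi_v(a)=\sum_e\lambda_e(a)\varphi_e$, summed over the slots of $v$. Then

$$
D(z',S)/\Lambda=\sum_v\sum_a z'_v(a)\pi_v(a)\qquad\text{for every profile }z'.
$$

Under either hypothesis it follows that

$$
\text{no player can lower its bill by more than }1/10\text{ by leaving a supported value.} \tag{8}
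$$

Under (ii), all supported values of a player have the same bill, and this bill is less than $U/2$.

**Step 1: Price estimates.** A literal is *refuted* if it is false at every supported value. A term is *quiet* if one of its literals is refuted. For the ring of a term, put $\bar g=w_1^{1/k}\le\Theta$ and $\chi=(w_2w_3)^{1/k}\le1$. Its energy is

$$
T=\bar g\,\chi\,w_4^{1-3/k}\le\bar g\chi,\qquad\text{where } 1\le w_4^{-3/k}\le\Theta^{9/k}\le2 .
$$

A refuted condition gives $\chi\le\Theta^{-2}$, and a refuted target gives $w_4^{1-3/k}\le\Theta^{-2}$. With (2), we obtain the following facts.

- **(F1)** A quiet term has $T\le1/\Theta$.
- **(F2)** On the target slots, a true target costs between $\bar g\chi/4$ and $4\bar g\chi$ more than a false one. The difference is at most $4/\Theta$ if a condition is refuted.
- **(F3)** If a term is at the floor at all supported positions, its literal slots add at most $1/\Theta$ to any bill. Indeed, each condition slot has price at most $(2/k)g_{\min}\Theta^{2k}\le1/(10\Theta)$, and the target prices sum to at most $4g_{\min}$.
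- **(F4)** A tie-breaking ring adds at most $(2/k)\theta\,32^M\le1/\Theta$ to the difference between two bills of its owner.
- **(F5)** The prices of a linear ring sum to a number in $[1/2,2]$.

Call a contribution *negligible* if it is at most $4/\Theta$. Each ring makes at most two such contributions to any move considered below. Their total is at most $8M/\Theta<1/100$.

Every hold term of battery $j$ satisfies

$$
T\le9MW_j. \tag{9}
$$

This is clear if the term is quiet. Otherwise $h_j=0$ is supported. Switching to $h_j=1$ makes no literal true, saves at least $T/4$, and costs at most $2MW_j+1/100$. So (9) follows from (8).

**Step 2: A term that is at the top at a supported position is quiet.** Suppose that such a term is not quiet.

Under (i), all its literals are true, so $T=\Theta$. Move the clock to $q_0$, where every term is at the floor and every guard target is false. Slot 1 of the term saves at least $\Theta/(4k)\ge5U$. Rates increase only on the clock's linear and tie-breaking rings, at a total cost of at most $4U+1$. This contradicts (8).

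Under (ii), slot 1 has a supported value of rate $\Theta^k$, and every other slot has a supported value of rate 1. Each of these rates times the slot's price is less than $U$, so $\Theta^k\prod_e\varphi_e<U^k$. By (2), $\prod_e\varphi_e\ge(2k)^{-k}$. Hence $\Theta<2kU$, contradicting (4).

It follows that a gate whose terms are at the top at a supported position is satisfied by every choice of supported values. If its inputs are pure, its output is pure and correct. If it is a copy gate, its input is pure as well.

**Step 3: Location of the clock.** Under (ii), no tail position is supported, since its bill is at least $U/2$ by (F5). Step 2, applied to the guards, shows that any two supported positions lie in equal or adjacent stages. The cycle has at least six stages, so the support lies within two consecutive stages. Under (i), the support is a single position.

In both cases, let $q$ be the rearmost supported position and let $\sigma$ be its stage. Every other supported position is later in $\sigma$ or in the next stage.

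If $q$ is in phase $b$, Step 2 shows that block $b$ is pure and correctly evaluated. In a phase or on the tail, induction along the write stages shows that all gates written there before $\sigma$ have pure and correct outputs.

**Step 4: The cost of advancing.** Consider the move from $q$ to $q^+$. The following are all the ways in which it can raise a rate.

- *Slot 1 of a term raised in $\sigma$.* The strength of this term is at least $g(q)$ at every supported position. So the rate rises by $g(q)^k\le w_1$, at a cost of at most $2T/k\le T/10$. This is negligible if the term is quiet. A guard raised in $\sigma$ is quiet by Step 3.
- *A guard target that becomes true.* If $q$ is on the cycle, this can only be the guard of the cycle stage before $\sigma$. If $q$ ends the tail, it is a guard other than that of the first stage of phase 0. In both cases the guard is at the floor on the whole support, so (F3) applies.
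- *The tie-breaking ring.* This is negligible by (F4).
- *The linear ring, if $q$ ends a phase.* This costs at most $2M$.

If $q$ does not end a phase, the linear ring saves at least $1/2$. On the tail it saves at least $U/(2M)$.

**Step 5: The stage $\sigma$ is a transfer stage.** We exclude the other three kinds.

*Write stage.* Let $y$ be the output player of the gate being written. We claim that all terms of this gate are quiet, except possibly one, which has $T\le1/2$.

If the support meets the next stage, they are all quiet by Step 2. So assume that the support lies in $\sigma$. The inputs of the gate are pure, so all its terms but one have a refuted condition, and the remaining term has $\chi=1$. If that term is not quiet, the wrong value of $y$ is supported, and correcting it saves at least $\bar g/4\ge T/4$.

All costs of this correction are negligible. For the other terms of the gate this follows from (F2), and for the tie-breaking ring from (F4). Any further term that mentions $y$ is one of the following:

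- a term of a gate with a later write stage in the current phase or tail;
- a term of a load or start gate with no write stage there;
- a hold term of the block being written, or a keep term.

All of these are at the floor throughout $\sigma$, so (F3) applies. Now (8) gives $T\le4(1/10+1/100)<1/2$, proving the claim.

Advancing the clock therefore saves at least $1/2-1/20-1/100$, contradicting (8).

*Keep stage of phase $b$.* The term $H^b_j$ is at the top, so it is quiet. Its literals are among those of $K_j$, so $K_j$ is quiet too. Advancing saves at least $1/2-1/100$, contradicting (8).

*Charge stage.* By (9), advancing costs at most $MW+1/100$. It saves at least $U/(2M)\ge50MW$, contradicting (8).

**Step 6: The transfer stage.** Let $\sigma$ be the transfer stage of phase $b$. By Step 3, both blocks are pure, register $b$ holds some $x$, and register $\bar b$ holds $\mathsf N(x)$. Suppose that $\mathsf N(x)\ne x$, and let $A,B$ be as in (3).

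Apart from a guard, the terms raised in $\sigma$ are the $H^{\bar b}_j$. If $j\notin B$, the condition of $H^{\bar b}_j$ is refuted. If $j\in A\cap B$, then $K_j$ is at the top and has true conditions, so the target $h_j=0$ is refuted. For the remaining $j$ we use (9). The total cost of advancing is at most

$$
M\,W(B\setminus A)+2M+1/100. \tag{10}
$$

Now let $j\in A\setminus B$. Both $K_j$ and $H^{\bar b}_j$ have a refuted condition. The term $H^b_j$ has $\chi=1$. It also has $\bar g\le MW_j/16$, by (5) and because it is at the floor in the next stage.

If $h_j=1$ were supported, switching to 0 would save at least $MW_j/2$ and cost at most $MW_j/4+1/100$, contradicting (8). So $h_j=0$ with probability one, and $H^b_j$ has energy $\bar g$. Its slot 1 has price

$$
\varphi_1\ge\frac{\bar g^{\,1-k}}{2k}\ge\frac{(MW_j/16)^{1-k}}{2k}.
$$

Advancing lowers the rate of that slot by at least $(MW_j/16)^k/(2L)$. This includes the last position of the stage, after which the term falls to the floor. The slot therefore saves at least $MW_j/(64kL)$.

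By (3) and (4), these savings add up to at least $4M(1+W(B\setminus A))$. This exceeds (10) by more than $1/10$, contradicting (8). Hence $\mathsf N(x)=x$. ∎

## Appendix C: Proof of Lemma 3

*(a)* At $z^x$, the terms at the top are those of the internal gates of block 0, the terms $H^0_j$, and one guard. Each has a false literal. All other terms are at the floor. So every term and every tie-breaking ring has energy at most $1/\Theta$. The linear rings have total energy at most $M+m+MW\le3MW$. Hence $\Psi(z^x)\le3MW+1$, and Lemma 1(a) applies.

*(b)* The clock's linear ring has energy at least $U$ times the probability of the tail. So the cycle has probability more than $1/2$, and one of its positions has probability at least $1/(2M)$.

*(c)* We use the following observation.

> $(\ast)$ Let $\Psi(\bar z)\le5U$, and let $a,a'$ be pure profiles whose values all have probability at least $1/(4M)$ in $\bar z$. Then every term that is at the top at the clock position of $a$ or $a'$ has a literal that is false under both.

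Otherwise slot 1 would have load at least $\Theta^k/(4M)$, and every other slot would have load at least $1/(4M)$. The energy would be at least $\Theta/(4M)>5U$.

Apply $(\ast)$ to $\bar z=(z+z')/2$. The guards show that the two clock positions lie in equal or adjacent stages. Moreover, a gate at the top at either position is satisfied by every mixture of values from $a$ and $a'$.

If both positions are in phase $b$, the copy gates of block $b$ give $x(a)=x(a')$. Otherwise, by symmetry, $a$ is in the transfer stage of some phase $b$ and $a'$ is in the first stage of phase $\bar b$. Block $b$ is then correctly evaluated in $a$. The load gates into $\bar b$, with inputs from $a$ and outputs from $a'$, give $x(a')=\mathsf N(x(a))$. ∎

## Appendix D: Proof of Lemma 4

Take any pure profile with the clock at $q_0$. All its rates outside the linear rings are at most 1. By Lemma 1(c), its delay at $S^0$ is at most

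$$
2\Lambda(2U+m+MW+M)\le5\Lambda U .
$$

Hence $D(Y^1,S^0)\le5\Lambda U$, and ALT never increases the delay afterwards. For $j\ge1$, both $Y^j$ and $Y^{j+1}$ have delay at most $5\Lambda U$ at $S^j$. Since $D$ is affine in $Y$,

$$
\Psi\big((Y^j+Y^{j+1})/2\big)\le5U. \tag{11}
$$

At every cycle position some guard is at the top, which costs at least $\Lambda\Theta^k/k>5\Lambda U$ at $S^0$. So the clock of $Y^1$ is on the tail.

Suppose that $D^t-D^{t+1}\le\Lambda/10$. Since $D^{t+1}\le\min_Y D(Y,S^t)$, Lemma 2(i) applies to $(Y^t,S^t)$. The clock of $Y^t$ is thus on the cycle, and both registers hold a fixed point. Let $t_0<t$ be the last index at which the clock is on the tail.

The prices at $S^{t_0}$ are accurate for $Y^{t_0}$. A term at the floor in $Y^{t_0}$ has energy at least $g_{\min}\Theta^{-7}$, so its slot 1 has price at least $g_{\min}^{1-k}\Theta^{-7}/(2k)\ge1$. Such a term cannot be at the top in $Y^{t_0+1}$, since that would cost at least $\Lambda\Theta^k$ at $S^{t_0}$.

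The guard of the stage entered at time $t_0+1$ was therefore above the floor at time $t_0$. By Table I, the clock moves from the charge stage to the first stage of phase 0. The start gates are at the top in the charge stage. By (11) and $(\ast)$, the state of $Y^{t_0+1}$ is $x_0$.

Each of $Y^{t_0+1},\dots,Y^t$ is its own reading. By (11) and Lemma 3(c), consecutive states have depths that differ by at most one, and they lead to the same fixed point. Hence $t-t_0-1\ge\mathrm{dep}(x_0)$, and $Y^t$ holds the fixed point reached from $x_0$. Since $t_0\ge1$, the lemma follows. ∎

## Appendix E: Proof of Theorems 1–3

**Choice of weights.** Let $\beta\ge2$ be a power of two. Suppose that $P(x)$ is an integer with $\nu$ digits in base $\beta$, and that $P(\mathsf N(x))<P(x)$ whenever $\mathsf N(x)\ne x$. For $0\le j<\nu$ and $1\le i<\beta$, let one output of $\mathsf C(x)$ indicate whether digit $j$ of $P(x)$ is at least $i$. Give this output weight $\kappa(\kappa\beta)^j$.

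When $P$ decreases, let $j$ be the highest digit that changes. At least one output of digit $j$ is cleared, and outputs are newly set only at lower digits. Induction on $j$ gives

$$
1+\sum_{l<j}(\beta-1)\kappa(\kappa\beta)^l\le(\kappa\beta)^j .
$$

So the system has margin $\kappa$, and $W\le(\kappa\beta)^\nu$. With $\kappa=256kL$, assumption (4) follows from

$$
2^\ell\ge100M^2(\kappa\beta)^\nu,\qquad\text{where }M=O(Z\ell^3),\ \kappa=O(\ell^4). \tag{12}
$$

The circuits, and hence $Z$, do not depend on $\ell$. For $\beta=2$ we have $\nu,d\le Z$. Taking $\ell$ to be a large constant multiple of $Z^2$ then satisfies (12), even with an extra factor $2^d$ on its right side. We use this choice except in Theorem 3(b).

**Theorem 1, hardness.** Given a LocalOpt instance, let $\mathsf N(x)=N(x)$ if $P(N(x))<P(x)$, and let $\mathsf N(x)=x$ otherwise. The fixed points of $\mathsf N$ are exactly the solutions. Build the network, which takes polynomial time.

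A 1-stable pair satisfies hypothesis (i) of Lemma 2, because $\Lambda\ge10$. So does a local minimum, which is pure by Lemma 1(d).

For (c), supply $z^{x_0}$ together with powers whose delay is within 1 of optimal, computed as in the next paragraph. By Lemma 3(a), this pair has delay less than $\Lambda U/2$. Every KKT point that is no worse satisfies hypothesis (ii).

In all three cases the registers are pure and hold a solution. It can be recovered by rounding the corresponding entries of any matrix near the placement.

**Theorem 1(a), membership.** For integral $Y$, we can compute in polynomial time rational feasible powers $S(Y)$ with $D(Y,S(Y))\le\Phi(Y)+\eta/8$. To do so, give the unloaded links zero power. The equal split has delay at most $2^{\mathrm{poly}(I)}$, and $f_{vu}\ge N_u\ln2/(G_{vu}s_{vu})$. So each loaded link has optimal power at least $2^{-\mathrm{poly}(I)}$. We may therefore restrict the log powers to a polynomially bounded box. There the problem is convex with Lipschitz constant $2^{\mathrm{poly}(I)}$, and the ellipsoid method [18] reaches the required accuracy in polynomial time.

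Let $\tilde D(Y)$ be a computed nonnegative multiple of $\eta/8$ within $\eta/8$ of $D(Y,S(Y))$. Let the neighbor $Y'$ be an integral placement within $\eta/8$ of optimal for $S(Y)$, found by sorting. If $(Y,S(Y))$ is not $\eta$-stable, then

$$
\tilde D(Y')\le\min_{Y''}D(Y'',S(Y))+\tfrac{3\eta}8<D(Y,S(Y))-\tfrac{5\eta}8\le\tilde D(Y)-\tfrac\eta2 .
$$

This is a reduction to LocalOpt, in which strings that encode no placement are read as one fixed placement.

**Theorem 2.** Read $x$ as an integer, and use the counter

$$
\mathsf N(x)=\max\{x-1,0\},\qquad P(x)=x,\qquad x_0=2^d-1 .
$$

Let $Y^0=z^{x_0}$. By Lemma 3(a) and the extra factor in (12), $2^d\Phi(Y^0)<\Lambda U/2$. Choose readings of $Y^0,\dots,Y^t$ as in Lemma 3(b).

The first reading has state $x_0$. By Lemmas 1(d) and 2, the placement that $Y^t$ is near has both registers pure and equal to 0. So the last reading has state 0. By Lemma 3(c), consecutive states differ by at most one. Hence $t\ge2^d-1$.

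**Theorem 3(a).** We have $D^1\le2^{\mathrm{poly}(I)}$. Every SINR is at most $2^{\mathrm{poly}(I)}$, so a nonzero delay of an integral placement is at least $2^{-\mathrm{poly}(I)}$. Until ALT stops, each iteration multiplies the delay by less than $1-\epsilon$. The bound follows.

**Theorem 3(b).** By Lemma 4, if $\epsilon\le1/(50U)$, then ALT cannot stop before iteration $\mathrm{dep}(x_0)+2$.

Fix $\nu$, let $\beta$ grow, and use the counter with $2^d=\beta^\nu$. Then $Z=O_\nu(\beta\log\beta)$. Take $\ell=(\nu+3)\log_2\beta$. The right side of (12) is at most $\beta^{\nu+2}$ times a polynomial in $\log\beta$, so (12) holds for large $\beta$.

Since $I=\mathrm{poly}(Z,\ell)$, there is a constant $C$, independent of $\nu$, such that $I\le\beta^C$ for large $\beta$. Set $\epsilon=1/(50U)=\beta^{-(\nu+3)}/50$. Then ALT takes more than $\beta^\nu$ iterations. On the other hand,

$$
I^c\epsilon^{-(1-\gamma)}\le50\,\beta^{Cc+(\nu+3)(1-\gamma)}\le\beta^\nu
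$$

once $\nu\ge(Cc+4)/\gamma$ and $\beta\ge50$.

**Theorem 3(c).** With $\epsilon=0$, ALT terminates because there are finitely many integral placements. The binary counter and Lemma 4 give more than $2^d$ iterations.

For PSPACE-hardness, take a machine that decides a PSPACE-complete language in polynomial space, and let its halting configurations repeat. Let $x$ consist of a configuration and a binary timer, and let $P(x)$ be the timer. While the timer is positive, $\mathsf N$ performs one step and decrements it. Otherwise $\mathsf N(x)=x$.

Let $x_0$ be the initial configuration with a timer larger than the number of configurations. By Lemma 4, the placement returned by ALT contains the final configuration, which shows whether the machine accepts. ∎
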